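# Values and Determinants of Binary Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact bandit solvers for sparse binary games rely on Hadamard's bound $H(k)=(k+1)^{(k+1)/2}/2^k$ for the determinant of a $k\times k$ binary matrix. We prove a converse, sharp up to a polynomial factor, for the sizes $k=8q+c$, where $q$ is a large odd prime power and $c$ is an absolute constant. For these sizes, every integer of absolute value at most $H(k)/k^{O(1)}$ is a binary determinant. Moreover, on an interval of length $k^{-O(1)}$, every fraction with denominator at most $H(k)/k^{O(1)}$ is the value of a binary game with at most $k$ actions per player and a unique Nash equilibrium. We deduce that, for any fraction $v\in(0,1)$ with reduced denominator $b\to\infty$, the smallest binary game of value $v$ has $(1+o(1))\big(2\log b/\log\log b+1/\min(v,1-v)\big)$ actions per player.

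**Keywords:** Zero-sum matrix games, denominators of equilibria, determinant spectrum, sparsity.

## 1. Introduction

A binary zero-sum game whose Nash equilibrium (NE) is unique and has small support can be solved exactly without reading most of its matrix (Auger et al., 2014). The query complexity for real payoffs is studied in (Maiti et al., 2023). The argument of (Auger et al., 2014) is arithmetic. The value and the equilibrium probabilities have a determinant as their denominator, and this determinant obeys the inequality of (Hadamard, 1893). Their rounding algorithm provides for every denominator below such a bound. We ask which denominators, and which values, actually occur.

Very large numbers are known to occur. Ill-conditioned matrices were built in (Håstad, 1994; Alon and Vu, 1997), and (Hansen et al., 2013) derived from them $k\times k$ games that need probabilities as small as $k^{-(1/2-o(1))k}$. Much less is known about *prescribed* numbers. Binary determinants of a given order need not be consecutive (Metropolis, 1969; Craigen, 1990). The longest initial interval that we know of in the literature has length $\Omega(2^k/k)$ (Shah, 2020). The survey (Vu, 2021) lists as open whether there are superexponentially many determinants.

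We prove the following, where $c$ is an absolute constant and $q$ is any sufficiently large odd prime power.

- Every integer of absolute value at most $H(8q-c)$ is the determinant of a binary matrix of order $8q+c$ (Theorem 6).
- On an interval of length at least $q^{-c}$, every fraction with denominator at most $H(8q-c)$ is the value of a binary game with at most $8q+c$ actions per player (Theorem 8).
- For fractions anywhere in $(0,1)$, the least number of actions satisfies the asymptotic formula of the abstract (Theorem 9).

The first two statements are optimal up to a constant number of rows and columns.

The difficulty is that a target of this size has about $\frac12k\log_2k$ bits, which need $\Omega(\log k)$ rows. To lose only a polynomial factor, these rows must store the bits while keeping, on average, a constant fraction of their contribution to the determinant. We build a family of sign matrices that has such rows and whose linear systems can be solved by hand.

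Section 2 introduces the games and a linear network that stores a given number. Section 3 analyzes the network, embeds it in a binary matrix and proves the theorems. Section 4 concludes.

## 2. Games and networks

Section 2.1 recalls what we need about matrix games. Section 2.2 defines networks, and Section 2.3 gives the algorithm that programs them.

We write $[[a,b]]$ for the integers from $a$ to $b$, $\mathbf 1$ for the all-ones vector, $J$ for the all-ones matrix and $\oplus$ for the block diagonal sum.

### 2.1. Matrix games and Nash equilibria

A *binary* game has entries in $\{0,1\}$, and a *sign* game has entries in $\{-1,1\}$. The row player maximizes. The map $M\mapsto 2M-J$ turns a binary game of value $v$ into a sign game of value $2v-1$. If $x,y\ge0$ satisfy $My=\mathbf 1$ and $x^TM=\mathbf 1^T$, then $M$ has value $1/\mathbf 1^Ty$.

The *size* of a game is the larger of its two dimensions. Let $\kappa(v)$ be the least size of a binary game of value $v$.

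Deleting an action that some optimal strategy does not use preserves the value. After as many such deletions as possible, all optimal strategies have full support. The game is then square and has a unique NE (Kaplansky, 1945). Hence **requiring a unique, fully supported NE does not change $\kappa(v)$**.

For such a game $M$, the value and the probabilities are integers divided by $\mathbf 1^T\mathrm{adj}(M)\mathbf 1$ (Shapley and Snow, 1950). The reduced denominator $b$ of the value therefore satisfies

$$
b\le\left|\det\begin{pmatrix}M&\mathbf 1\\ \mathbf 1^T&0\end{pmatrix}\right|,
\qquad\text{and so}\qquad b\le H(\kappa(v)+1).
\tag{1}
$$

### 2.2. Networks

Call $q$ *admissible* if there is a $q\times q$ matrix $\Gamma$, with zero diagonal and entries $\pm1$ elsewhere, such that

$$
\Gamma\mathbf 1=\Gamma^T\mathbf 1=0,\qquad \Gamma^T\Gamma=qI-J.
\tag{2}
$$

Every odd prime power is admissible (Paley, 1933). From now on $q$ is large and admissible, and

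$$
t=2q+1,\qquad \alpha=t^2+1.
$$

A *network* consists of *cells*, each of them *ordinary* or *special*. Cell $j$ has two *wires*, carrying variables $x_j=(x_{j,1},x_{j,2})$. The network also specifies:

- a permutation $\pi$ of the wires;
- a bit $\epsilon_{l,i,j}$ for each wire $(l,i)$ of a special cell and each ordinary cell $j$. The wire *reads* the cell when this bit is 1.

Put $\phi_1(x_j)=x_{j,1}-tx_{j,2}$ and $\phi_2(x_j)=tx_{j,1}+x_{j,2}$. The matrix $N_0$ of the network is defined by

$$
\begin{aligned}
(N_0x)_{j,i}&=\alpha x_{j,i}-x_{\pi(j,i)}&&\text{for ordinary }j,\\
(N_0x)_{l,i}&=\tfrac{\alpha}{2}x_{l,i}-x_{\pi(l,i)}-2\sum_j\epsilon_{l,i,j}\,\phi_i(x_j)&&\text{for special }l.
\end{aligned}
\tag{3}
$$

### 2.3. Programming a network

Let $L$ be an absolute constant, to be supplied by Lemma 4. Define

$$
\rho=\alpha^4,\quad h=\lceil\log_2\rho\rceil,\quad r=3h,\quad n=\lfloor(q-4r-L)/2\rfloor,
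$$

$$
\gamma_1=\alpha-t,\quad \gamma_2=t\alpha+1,\quad g=(\rho/2)^h,\quad \delta=g^3,\quad \Delta=\rho^n-\gamma_1\gamma_2.
$$

Our network has $2n+4r\in\{q-L,q-L-1\}$ cells, arranged as follows.

*The ring* has $2n$ ordinary cells $j\in[[0,2n-1]]$. Wire $(j,2)$ has position $2j$, and wire $(j,1)$ has position $2j+1$. The permutation $\pi$ increases the position by one, modulo $4n$.

*The two chains* use $r$ special cells $l\in[[0,r-1]]$, listed in this order, each followed by three further ordinary cells. Chain $i$ consists of wire $i$ of these $4r$ cells. The permutation $\pi$ sends each wire to the preceding wire of its chain, cyclically. The *output* $o_i(x)$ is the variable on the last wire of chain $i$. Only ring cells will be read.

Let $N$ be $N_0$ with three entries changed. In each chain, the link from the first wire to the last is deleted. In the ring, the entry $-1$ in row $4n-1$ and column $0$ becomes $-\gamma_1\gamma_2$. Let $N_{\rm ring}$ be the ring block of $N$.

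Since $N$ is block triangular, $\det N=\Delta\delta^2$. Also $4^r=q^{O(1)}$ and $\alpha>(2q)^2$, so

$$
\Delta\delta^2\ \ge\ \tfrac12\,\alpha^{4n+8r}4^{-r}\ \ge\ (2q)^{4q}q^{-O(1)},
\qquad
H(8q-c)\le 2(2q)^{4q-(c-1)/2}\quad(c\ge1).
\tag{4}
$$

Algorithm 1 chooses the bits and three right-hand sides, called *sources*. Storing digits in a Hessenberg matrix is standard, and is also the starting point of (Shah, 2020).

---

**Algorithm 1.** Programming the network.

**Input:** integers $\xi_i,\psi_{i1},\psi_{i2}$ for $i=1,2$, with $|\xi_i|\le\Delta\delta/2$ and $|\psi_{i1}|,|\psi_{i2}|<\delta$. All bits start at 0.

1. For $i=1,2$, choose an integer $\psi_{i0}$ such that $\omega_i=(\xi_i-\Delta\psi_{i0})/(2\gamma_i)$ is a multiple of $g$ in $[g\Delta,2g\Delta)$.
2. For $(i,\nu,\mu)\in\{1,2\}\times[[0,2]]\times[[0,7]]$, reserve disjoint sets $\mathcal C_{i\nu\mu}$, each consisting of $\lfloor t/1000\rfloor$ ring cells with odd numbers in $[n/2,n]$.
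3. For each $i,\nu$, write
$$|\psi_{i\nu}|=\sum_{l=0}^{r-1}(\rho/2)^l\sum_{\mu=0}^7t^\mu\,(1000u_{l\mu}+u'_{l\mu})$$
with integers $0\le u_{l\mu}\le t/1000$ and $0\le u'_{l\mu}<1000$. Let wire $(l,i)$ read exactly $u_{l\mu}$ cells of $\mathcal C_{i\nu\mu}$. Give $s_\nu$ the entry $\mathrm{sgn}(\psi_{i\nu})\sum_\mu t^\mu u'_{l\mu}$ on this wire.
4. Let $\beta_\nu$ be the ring vector equal to $500\,\mathrm{sgn}(\psi_{i\nu})t^\mu$ on wire $i$ of each cell of $\mathcal C_{i\nu\mu}$, and zero elsewhere. On the ring, set $s_\nu=N_{\rm ring}\beta_\nu$, adding 1 at position $4n-1$ if $\nu=0$. All remaining entries of $s_\nu$ are zero.
5. For $i=1,2$, choose the bits of the even ring cells so that
$$\sum_{l=0}^{r-1}\sum_{j=0}^{2n-1}\epsilon_{l,i,j}(\rho/2)^l\alpha^{2j}=\omega_i.$$

**Output:** the bits and $s_0,s_1,s_2$.

---

## 3. Analysis

Section 3.1 fixes the terminology. Section 3.2 proves that Algorithm 1 works. Section 3.3 places the network inside a sign matrix of order $8q$. Sections 3.4 and 3.5 treat determinants and values, and Section 3.6 returns to sparse bandits.

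### 3.1. Terminology

*Bounded* means bounded independently of $q$ and of the input of Algorithm 1. A *sign vector* has entries $\pm1$, and a *unit vector* is a standard basis vector.

We use Schur complements repeatedly. Eliminating an invertible block, called the *pivot*, divides the determinant by that of the pivot. The inverse of the complement is a submatrix of the whole inverse. The whole inverse is obtained by a bounded number of sums and products from the original blocks and the inverses of the pivot and of the complement.

### 3.2. Outputs of the network

**Lemma 1** *Every multiple of $g$ in $[0,2g\Delta)$ is the sum of a subset of the terms $(\rho/2)^l\rho^{j}$, indexed by $(l,j)\in[[0,r-1]]\times[[0,n-1]]$.*

**Proof** Consider a band of $h$ indices $l\in[[l_1-h+1,l_1]]$. For $p\in[[0,n-h]]$, the term with $j=p+l_1-l$ equals

$$
(\rho/2)^{l_1}\,2^{l_1-l}\,\rho^p.
$$

Different pairs $(l,p)$ give different pairs $(l,j)$. Since $2^h\ge\rho$, we can form any digit in base $\rho$ at each place $p$. The band thus represents all nonnegative multiples of $(\rho/2)^{l_1}$ below $(\rho/2)^{l_1}\rho^{n-h+1}$.

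Use the two disjoint bands $l_1=r-1$ and $l_1=h$. The range of the first is at least $2g\rho^n$, because $\rho^h\ge4^h$. It leaves a remainder that is a multiple of $g$ below $(\rho/2)^{r-1}$. For large $q$ this is less than $g\rho^{n-h+1}$, so the second band represents it. ■

**Lemma 2** *Every step of Algorithm 1 can be carried out. The vectors $\tau_\nu=\big(o_1(N^{-1}s_\nu),\,o_2(N^{-1}s_\nu)\big)^T$ satisfy*

$$
(\tau_0\ \ \tau_1\ \ \tau_2)=\frac1\delta
\begin{pmatrix}\xi_1/\Delta&\psi_{11}&\psi_{12}\\ \xi_2/\Delta&\psi_{21}&\psi_{22}\end{pmatrix}.
$$

*The entries of the sources are polynomials in $t$ of bounded degree with bounded integer coefficients. The entries of $N^{-1}$ are at most $q^{O(1)}$ in absolute value. These bounds do not depend on $L$.*

**Proof** *Step 1.* The number $\alpha$ is even and coprime to $\gamma_1\gamma_2$. Hence $\Delta$ is coprime to $\alpha\gamma_1\gamma_2$, and so to $2\gamma_ig$. The congruence $\Delta\psi_{i0}\equiv\xi_i\pmod{2\gamma_ig}$ is therefore solvable. Consecutive solutions change $\omega_i$ by $g\Delta$, so one of them puts $\omega_i$ in the required interval. It satisfies $|\psi_{i0}|\le\delta/2+4\gamma_ig<\delta$.

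*Steps 2 and 3.* There are $(1/8+o(1))q$ eligible cells, and we need $(0.096+o(1))q$. The integer $|\psi_{i\nu}|$ has at most $r$ digits in base $\rho/2$. Each of these has at most eight digits in base $t$, because $\rho/2<t^8$.

*Step 5.* The odd cells already read have numbers in $[n/2,n]$. Their contribution to the sum is thus divisible by $g$, and is at most $2\delta\rho^{n/2}\le g\Delta$. What remains of $\omega_i$ is a multiple of $g$ in $[0,2g\Delta)$. Lemma 1 represents it with the even cells.

*The outputs.* The vector with entry $\alpha^p/\Delta$ at position $p$ is sent by $N_{\rm ring}$ to the last unit vector. On cell $j$, the form $\phi_i$ takes the value $\gamma_i\alpha^{2j}/\Delta$ at this vector. The ring part of $N^{-1}s_\nu$ is $\beta_\nu$, plus this vector when $\nu=0$.

A unit input on wire $(l,i)$ contributes $(\rho/2)^l/\delta$ to $o_i$. Each cell of $\mathcal C_{i\nu\mu}$ that the wire reads supplies, through $\beta_\nu$, the input $1000\,\mathrm{sgn}(\psi_{i\nu})t^\mu$. By step 3, these readings and the entries of $s_\nu$ on chain $i$ contribute $\psi_{i\nu}/\delta$ in total. For $\nu=0$, step 5 adds $2\gamma_i\omega_i/(\Delta\delta)$, which gives $\xi_i/(\Delta\delta)$.

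*The bounds.* The claim about the sources is immediate from steps 3 and 4. Each entry of $N_{\rm ring}^{-1}$ is $\alpha^p/\Delta$ or $\gamma_1\gamma_2\alpha^p/\Delta$ with $p<4n$. The inverses of the chain blocks have entries in $[0,1]$, and the entries coupling them to the ring have absolute value at most $2t$. This bounds $N^{-1}$. ■

A game value is a ratio, so we must prescribe two minors of the output matrix at once. Put $B_q=\Delta\delta^2/(8q^2)$.

**Lemma 3** *Let $\zeta\in[0,1]$ be a fraction with denominator at most $B_q$. Some input of Algorithm 1 gives*

$$
\det(\tau_0\ \tau_1)\ge\frac1{16q^2},\qquad
\frac{\det(\tau_0\ \tau_2)}{\det(\tau_0\ \tau_1)}=\zeta.
$$

**Proof** Write $\lambda_1=(\psi_{22},\psi_{21})$ and $\lambda_2=-(\psi_{12},\psi_{11})$. By Lemma 2, it suffices to achieve

$$
\xi_1\lambda_1+\xi_2\lambda_2=(\zeta m,m)\quad\text{with } m\ge B_q/2.
$$

By Dirichlet's approximation theorem, there are coprime integers $0\le p'\le p$ with $1\le p\le\delta/2$ and $|p\zeta-p'|<2/\delta$. Put $\lambda=(p',p)$.

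If $\zeta=p'/p$, let $\lambda_1$ be the largest multiple of $\lambda$ with $\|\lambda_1\|_\infty\le\delta/2$. Take $\xi_1=\Delta\delta/2$, $\xi_2=0$ and $\lambda_2=0$. Then $m\ge\Delta\delta^2/8$, as required.

Otherwise, let $m\in[B_q/2,B_q]$ be a multiple of the denominator of $\zeta$. Complete $\lambda$ to a basis $(\lambda,\lambda')$ of $\mathbb Z^2$ with $\|\lambda'\|_\infty\le p$, and write

$$
(\zeta m,m)=\eta_1\lambda+\eta_2\lambda'.
$$

Then $0<|\eta_2|=m|p\zeta-p'|<2m/\delta$. Since $\eta_2$ has $O(q\log q)$ bits, some prime at most $q^2$ does not divide it. Let $d\ge1$ be the largest power of this prime with $dp\le\delta/2$, so that $dp>\delta/(2q^2)$. Choose $u\in[[0,d-1]]$ with $\eta_1\equiv u\eta_2\pmod d$, and set

$$
\lambda_1=d\lambda,\quad \lambda_2=\lambda'+u\lambda,\quad
\xi_1=(\eta_1-u\eta_2)/d,\quad \xi_2=\eta_2.
$$

The required identity holds, and $\|\lambda_i\|_\infty\le dp<\delta$. Its second coordinate gives $|\xi_1|dp\le m+|\xi_2|\delta/2\le2m$. Hence $|\xi_1|,|\xi_2|\le4q^2m/\delta\le\Delta\delta/2$. ■

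### 3.3. Networks inside sign matrices

We use two classical devices from the construction of Hadamard matrices. One places matrices with disjoint supports on orthogonal $2\times2$ patterns, as in (Paley, 1933). The other represents complex numbers by real blocks, as in (Turyn, 1970).

For square matrices $P,Q,R,S$ of the same order, put

$$
X(P,Q,R,S)=\begin{pmatrix}P+Q+R+S&P-Q+R-S\\ P+Q-R-S&P-Q-R+S\end{pmatrix}.
$$

With $w=y_1+y_2$ and $z=y_1-y_2$, this matrix sends $(y_1,y_2)$ to

$$
\big((Pw+Qz)+(Rw+Sz),\ \ (Pw+Qz)-(Rw+Sz)\big).
\tag{5}
$$

Its transpose is $X(P^T,R^T,Q^T,S^T)$.

Take a network with exactly $q$ cells, and define $T$ by $(Tx)_{j,i}=x_{\pi(j,i)}$. Let $\iota=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, and identify a number $a$ with $aI_2$. Let $E$ be the $q\times q$ array of $2\times2$ blocks with

$$
E_{lj}=\begin{pmatrix}0&\epsilon_{l,1,j}\\-\epsilon_{l,2,j}&0\end{pmatrix}
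$$

for special $l$ and ordinary $j$, and zero blocks elsewhere. Define $W,V,F$ by $W_{jj'}=\Gamma_{jj'}(1+\iota)$ and the following table.

| Cell $j$ | $V_{jj'}$ | $F_{jj}$ | $F_{jj'}$ for $j'\ne j$ |
|---|---|---|---|
| ordinary | $\Gamma_{j'j}(1-\iota)$ | $1+\iota$ | $0$ |
| special | $\Gamma_{j'j}$ | $1+\iota$ | $\iota+2E_{jj'}$ |

At each position, one of $V,F$ is $\pm1$ and the other is zero. Define $\bar W,\bar V,\bar F$ in the same way, with $-\iota$ in place of $\iota$ and $0$ in place of $E$. Let $U$ be block diagonal with $q$ blocks $\iota$, and set

$$
Q=\begin{pmatrix}W&0\\0&\bar W\end{pmatrix},\quad
R=\begin{pmatrix}0&U\bar V\\ UT^{-1}V&0\end{pmatrix},\quad
S=\begin{pmatrix}U&-U\bar F\\-UT^{-1}F&U\end{pmatrix}.
$$

Since $U$ and $UT^{-1}$ are signed permutation matrices, the supports of $I,Q,R,S$ partition the $4q\times4q$ positions. Thus $X(I,Q,R,S)$ is a sign matrix of order $8q$.

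The $4q$ coordinates form two *halves*, each indexed by the wires. A *class* is the set of $q$ coordinates with a given half and a given wire number $i$. By (2),

$$
R\mathbf 1=0,\qquad \chi^TQ=0\quad\text{for the indicator }\chi\text{ of every class}.
\tag{6}
$$

The matrix of interest is $\Phi=S-RQ$. With $G=VW+F$ and $\bar G=\bar V\bar W+\bar F$,

$$
\Phi=\begin{pmatrix}U&0\\0&-UT^{-1}\end{pmatrix}
\begin{pmatrix}I&-\bar G\\ G&-T\end{pmatrix}.
\tag{7}
$$

An *extension* of $\Phi$ is a matrix that, up to a signed permutation of its rows, has the form

$$
(\Phi\oplus0)+\sum\mathbf a\mathbf b^T.
$$

Here the order of the zero block and the number of terms are bounded. Each $\mathbf a$ has bounded integer entries, and each $\mathbf b$ is a unit vector or the indicator of a class. In particular, we may add boundedly many coordinates and make bounded integer changes to boundedly many columns.

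**Lemma 4** *For every $s$ there are constants $L$ and $c_2$ with the following property for large $q$. Let $N_0$ come from a network with $q-L$ or $q-L-1$ cells. Let $Z$ be obtained from $N_0\oplus0$, with a zero block of order at most $s$, by adding vectors to at most $s$ columns. Assume that the entries of these vectors are integer polynomials in $t$, with degree and coefficients at most $s$ in absolute value. Then there is a matrix $\Phi$ as above such that:*

*a) Some extension of $\Phi$ has determinant $\pm\det Z$.*

*b) If $Z^{-1}$ exists, has entries at most $q^s$ in absolute value, and has an entry $\zeta$, then the inverse of some extension has the entry $t^{-c_2}\zeta$, in a row and a column of $\ell_1$-norm at most 1.*

**Proof** Complete the network to $q$ cells with *spare* ordinary cells, which are not read and whose wires are fixed by $\pi$. Form $\Phi$.

Let $\Theta$ be block diagonal, with block $t+\iota$ for an ordinary cell and $q+1+q\iota$ for a special cell. Let $\bar\Theta$ be its conjugate. From $\Gamma^T\Gamma=qI-J$ we get, for all $j'$ including $j'=j$,

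$$
G_{jj'}=
\begin{cases}
\Theta_{jj'}-2&\text{if }j\text{ is ordinary},\\
\Theta_{jj'}+2E_{jj'}-1&\text{if }j\text{ is special}.
\end{cases}
$$

The same holds for $\bar G$, with $\bar\Theta$ and without $E$. Four terms $\mathbf a\mathbf b^T$, one for each class, cancel the constants $-2$ and $-1$. By (7),

$$
\begin{pmatrix}I&-\bar\Theta\\ \Theta+2E&-T\end{pmatrix}
\tag{8}
$$

is an extension of $\Phi$. Eliminating its pivot $I$ leaves $\Theta\bar\Theta-T+2E\bar\Theta$. This is exactly the network matrix (3), because

$$
t^2+1=\alpha,\qquad (q+1)^2+q^2=\alpha/2,\qquad
E_{lj}(t-\iota)x_j=-\begin{pmatrix}\epsilon_{l,1,j}\,\phi_1(x_j)\\ \epsilon_{l,2,j}\,\phi_2(x_j)\end{pmatrix}.
$$

In (8), each spare cell is an isolated $4\times4$ block. Bounded changes to its columns and a signed permutation of its rows turn it into $tI_4$. We therefore have at least $4L$ isolated diagonal entries $t$ at our disposal.

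Suppose that $\sum_{\mu=0}^st^\mu\mathbf a_\mu$ must be added to the column of a variable $z_0$. For $\mu\in[[1,s]]$, take a variable $z'_\mu$ belonging to an isolated entry $t$, and add one new variable $z_\mu$ and one new row. Turn the new row and the row of the isolated entry into

$$
z'_\mu-z_{\mu-1}\qquad\text{and}\qquad tz'_\mu-z_\mu.
$$

Add $\mathbf a_\mu$ to the column of $z_\mu$ for $\mu\in[[0,s]]$, in the lower rows of (8). The displayed rows form a triangular pivot of determinant $\pm1$. Eliminating it substitutes $z_\mu=t^\mu z_0$, which makes the desired change.

Doing this for every changed column yields a matrix $Z_1$, next to the unused entries $t$. The matrix $Z$ is its Schur complement for a pivot of determinant $\pm1$. Border each unused entry $t$ to $\begin{pmatrix}t&1\\1&0\end{pmatrix}$. This proves a).

For b), the inverse of that pivot has entries $q^{O(1)}$. Hence so does $Z_1^{-1}$, with an exponent depending only on $s$. Say $\zeta=(Z_1^{-1})_{ij}$. Using $2d$ of the isolated entries $t$, form the matrix with variables $(u_1,\dots,u_d,z,u'_1,\dots,u'_d)$ and rows

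$$
tu_1,\quad tu_\mu-u_{\mu-1},\quad Z_1z-u_de_j,\quad tu'_1-z_i,\quad tu'_\mu-u'_{\mu-1}
\qquad(2\le\mu\le d),
$$

where $e_j$ is a unit vector. The lower left entry of its inverse is $t^{-2d}\zeta$. The first column and the last row of the inverse have $\ell_1$-norm at most $1/(t-1)+t^{-d}q^{O(1)}$. This is at most 1 for a suitable $d$ depending only on $s$. Take $c_2=2d$ and $4L\ge s^2+2d$. ■

### 3.4. Determinants

To reach every integer, we must pass from an extension to a binary matrix without acquiring even one factor of 2.

**Lemma 5** *The determinant of an extension of $\Phi$ is the determinant of a binary matrix of order $8q+O(1)$.*

**Proof** Give each term $\mathbf a\mathbf b^T$ a new column $\mathbf a$, a new row $\mathbf b^T$ and the pivot $-1$. Up to sign, the determinant becomes that of

$$
\begin{pmatrix}\Phi&A\\ B&D\end{pmatrix}.
\tag{9}
$$

Here the border has bounded width and bounded integer entries, and each row of $B$ is zero, a unit vector or a class indicator.

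We claim that each row $\mathbf b^T$ of $B$ can be written as

$$
\mathbf b=(I-Q)^Tp+2p'
\tag{10}
$$

with bounded integer vectors $p,p'$. For zero or a class indicator, take $p=\mathbf b$ and use (6). For a unit vector $e$, let $e'$ be the unit vector of the other wire in the same cell and half, and let $\chi$ be the indicator of this half. Then $Q^Te'\equiv\chi+e+e'\pmod2$ and $Q^T\chi=0$, so $p=e'+\chi$ works.

Let $\sigma$ be $+1$ on the first half and $-1$ on the second, and put

$$
Y=\tfrac12\big(X(I,Q,R,S)+\mathbf 1\,(\sigma^T\ \ \sigma^T)\big).
$$

Each column of $Y$ is binary or the negative of a binary vector. Border $Y$ by the columns $\begin{pmatrix}A\\-A\end{pmatrix}$, the rows $p^Ty_1+p'^T(y_1-y_2)$ given by (10), and the corner $D$.

Replace the two block rows of $Y$ by their sum and difference, and use the variables $w,z$. This is a similarity. By (5), the rows become

$$
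(I+\mathbf 1\sigma^T)w+Qz,\qquad Rw+Sz+2Au,\qquad
\tfrac12p^Tw+(\tfrac12p+p')^Tz+(Du)_i,
$$

where $u$ holds the border variables and $i$ indexes the border rows. The pivot $I+\mathbf 1\sigma^T$ has determinant 1. Since $\sigma^TQ=0$, eliminating it substitutes $w=-Qz$. What remains is

$$
\begin{pmatrix}\Phi&2A\\ B/2&D\end{pmatrix},
$$

which has the same determinant as (9).

After changing the signs of some columns, the bordered $Y$ is a binary matrix plus boundedly many terms $\pm\mathbf a\mathbf b^T$ with binary $\mathbf a,\mathbf b$. We remove them by standard determinant gadgets, in the manner of (Valiant, 1979). For any square $M$,

$$
\det(M-\mathbf a\mathbf b^T)=\det\begin{pmatrix}M&\mathbf a\\ \mathbf b^T&1\end{pmatrix},\qquad
\det(M+\mathbf a\mathbf b^T)=\det\begin{pmatrix}M&\mathbf a&0\\0&1&1\\ \mathbf b^T&0&1\end{pmatrix}.
$$

Finally, exchanging two rows corrects the sign if necessary. ■

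**Theorem 6** *There is an absolute constant $c$ such that, for every sufficiently large admissible $q$, every integer of absolute value at most $H(8q-c)$ is the determinant of a binary matrix of order $8q+c$.*

**Proof** By (4) and a row exchange, it suffices to treat integers $0\le m\le\Delta\delta^2/4$. Write $m=\xi_1(\delta-1)+\xi_2$ with $0\le\xi_2<\delta-1$. Run Algorithm 1 with $\psi_{11}=-1$, $\psi_{21}=\delta-1$ and $\psi_{12}=\psi_{22}=0$. Let $Z$ be the matrix of

$$
(x,u_0,u_1)\longmapsto\big(Nx+u_0s_0+u_1s_1,\ o_1(x),\ o_2(x)\big).
$$

By Lemma 2,

$$
\det Z=\Delta\delta^2\det(\tau_0\ \tau_1)=\xi_1\psi_{21}-\xi_2\psi_{11}=m.
$$

The matrix $Z$ satisfies the hypothesis of Lemma 4 with an absolute $s$ that does not depend on $L$. Apply Lemmas 4 a) and 5, and pad with an identity block. ■

As $H(8q+c)/H(8q-c)=q^{O(1)}$, the first missing determinant at these orders is within a polynomial factor of Hadamard's bound.

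### 3.5. Values

For a game, the solutions of both linear systems must also be nonnegative. By (6), uniform strategies are optimal in $X(I,Q,R,S)$ whatever the network is. The network will only perturb them slightly.

**Lemma 7** *Suppose that the inverse of an extension of $\Phi$ has an entry $\theta\ge0$ whose row and column have $\ell_1$-norm at most 1. Then $1/(4q+c_0+c_1\theta)$ is the value of a sign game of size $8q+O(1)$. The positive rationals $c_0,c_1$ depend only on the bounds in the definition of the extension.*

**Proof** *A normal form.* Padding with identity blocks and zero terms fixes the dimensions and the number of terms. Call the extension $\Phi'$, and say $\theta=(\Phi'^{-1})_{ij}$. Replace it by

$$
\begin{pmatrix}1&0&0\\-e_j&\Phi'&0\\0&-e_i^T&1\end{pmatrix}.
$$

Now $\theta$ is the entry of the inverse in the last row and the first column. Let $e'$ and $e$ be the unit vectors of these two added coordinates. We may undo the signed permutation of the other rows.

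A bounded integer vector is half the sum of a fixed number of sign vectors. So the matrix is $(\Phi\oplus0)+\frac14\sum\mathbf a\mathbf b^T$ with sign vectors $\mathbf a,\mathbf b$. Giving each term a row, a column and the pivot $-4$ produces a matrix of the form (9) in which each column of $A$ and each row of $B$ is zero or a sign vector. For a small rational constant $\eta_0>0$, this matrix is in turn a Schur complement of

$$
\begin{pmatrix}\Phi&A&0\\ B&0&\eta_0D\\0&\eta_0I&-\eta_0^2I\end{pmatrix}.
$$

Add one fixed border column whose first $4q$ entries are signs to every border column whose first $4q$ entries are zero. Do the same with the rows. The added row is not that of $e$ and the added column is not that of $e'$, so the entry $\theta$ is preserved.

We obtain an invertible matrix, which we again write $Z=\begin{pmatrix}\Phi&A\\B&D\end{pmatrix}$, such that:

- $A$ and $B$ are sign matrices;
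- $D$ has fixed order $d$, bounded denominators, and entries of absolute value at most $1/4$;
- $e'^TZ^{-1}e=\theta$, and $Z^{-1}e$ and $Z^{-T}e'$ have bounded $\ell_1$-norm.

The norms are bounded because each step added or changed boundedly many coordinates of these vectors, by linear forms with bounded coefficients.

*The game.* Let $f,f'$ be two different unit vectors of the border, and let $0<\eta\le1/8$ be a small rational constant. Put

$$
\tilde P=I\oplus\tfrac12I_d,\quad
\tilde Q=(Q\oplus0)-\eta f'e'^T,\quad
\tilde R=(R\oplus0)-\eta ef^T,\quad
\tilde S=\begin{pmatrix}S&A\\B&D\end{pmatrix}.
$$

The matrix $\tilde X=X(\tilde P,\tilde Q,\tilde R,\tilde S)$ has entries $\pm1$, except in a $2d\times2d$ corner. There its entries are rationals in $[-1,1]$ with bounded denominators.

Direct multiplication and (6) give

$$
\tilde S-\tilde R\tilde P^{-1}\tilde Q=Z,\qquad
\tilde R\tilde P^{-1}\mathbf 1=-2\eta e,\qquad
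\mathbf 1^T\tilde P^{-1}\tilde Q=-2\eta e'^T.
$$

Set $z=2\eta Z^{-1}e$ and $w=\tilde P^{-1}(\mathbf 1-\tilde Qz)$. Then $\tilde Pw+\tilde Qz=\mathbf 1$ and $\tilde Rw+\tilde Sz=0$. By (5), the vector $y=\frac12(w+z,w-z)$ satisfies $\tilde Xy=\mathbf 1$. Its total mass is

$$
\mathbf 1^Tw=4q+2d+4\eta^2\theta.
$$

Every entry of $w$ is at least $1-2\|z\|_1$, so $y>0$ when $\eta$ is small enough.

The same computation for the transpose, with $z=2\eta Z^{-T}e'$, gives $x>0$ with $x^T\tilde X=\mathbf 1^T$. Hence $\tilde X$ has the stated value, with $c_0=2d$ and $c_1=4\eta^2$.

It remains to remove the fractional entries. Choose a bounded integer $m$ such that every corner entry is a mean of $m$ signs. Replace each border row and column by $m$ copies, and each corner entry by an $m\times m$ circulant sign matrix with that mean. Splitting the weights of $x$ and $y$ equally among the copies preserves both systems of equations. ■

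**Theorem 8** *There is an absolute constant $c$ such that, for every sufficiently large admissible $q$, there is a closed interval $I_q\subset(1/2,1)$ of length at least $q^{-c}$ with the following property. Every fraction $v\in I_q$ with denominator at most $H(8q-c)$ is the value of a binary game of size at most $8q+c$ with a unique, fully supported NE.*

**Proof** Let $\zeta\in[0,1]$ have denominator at most $B_q$, and program the network as in Lemma 3. Let $Z$ be the matrix of

$$
(x,u_0,u_1,u_2)\longmapsto\big(Nx+u_0s_0+u_1s_1-u_2s_2,\ o_1(x),\ o_2(x),\ u_2\big).
$$

If the image is the last unit vector, then $u_0\tau_0+u_1\tau_1=\tau_2$. Cramer's rule gives $u_1=\zeta$, so $\zeta$ is an entry of $Z^{-1}$. All entries of $Z^{-1}$ are $q^{O(1)}$, by the bound on $N^{-1}$ and the lower bound on $\det(\tau_0\ \tau_1)$.

By Lemmas 4 b) and 7, there is a binary game of size $8q+O(1)$ with value

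$$
v=\frac12+\frac1{2\,(4q+c_0+c_1t^{-c_2}\zeta)}.
$$

As $\zeta$ ranges over $[0,1]$, this expression covers an interval $I_q$ of length at least $q^{-O(1)}$. For a fraction $v=a/b\in I_q$, the corresponding parameter is

$$
\zeta=\frac{t^{c_2}}{c_1}\Big(\frac b{2a-b}-4q-c_0\Big).
$$

Its denominator is $O(b)$. By (4), this is at most $B_q$ when $b\le H(8q-c)$ and $c$ is large enough. Uniqueness of the NE is obtained as in Section 2.1. ■

A much smaller second game moves the interval to any desired place.

**Theorem 9** *Let $v\in(0,1)$ have reduced denominator $b$, and put $\bar v=\min(v,1-v)$.*

*a) There is an absolute constant $c'$ such that, if $q$ is admissible and sufficiently large and $b\le H(8q-c')$, then*
$$\kappa(v)\le8q+1/\bar v+O(\log q/\log\log q).$$

*b) As $b\to\infty$, uniformly in $v$,*
$$\kappa(v)=(1+o(1))\Big(\frac{2\log b}{\log\log b}+\frac1{\bar v}\Big).$$

**Proof** We use three elementary operations. The map $M\mapsto J-M^T$ gives $\kappa(1-v)=\kappa(v)$. Direct sums give $\kappa(v)\le\kappa(v_1)+\kappa(v_2)$ when $1/v=1/v_1+1/v_2$. Circulant matrices give $\kappa(v)\le b$. In particular we may assume $v\le1/2$.

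*Reduction to $[0.01,0.25]$.* First suppose $v\ge0.495$, and put $u=2v-1$ and $s=(1+24u)/(2-u)$. Then

$$
\begin{pmatrix}s&1&-1\\1&-1&0\\-1&0&2/3\end{pmatrix}
\cdot\frac17\begin{pmatrix}2-u\\2-8u\\3+9u\end{pmatrix}=u\mathbf 1.
$$

The matrix is symmetric and the vector is a probability vector, so the game has value $u$. Replace $s$ by a sign game of value $s$. Replace each of the other two actions by six copies, using sign circulants in the lower corner. This shows $\kappa(v)\le\kappa((1-s)/2)+12$, and $(1-s)/2\in[0.25,0.32]$.

Next suppose $0.25<v\le0.495$. Let $u$ be the largest multiple of $1/6$ not exceeding $1/v-1.02$, so that $1\le u\le3$. Define $v'$ by $1/v=u+1/v'$. Then $\kappa(v)\le\kappa(1-v')+18$, and $1-v'\in[0.01,0.25]$.

Both reductions multiply the denominator by at most a constant.

*Proof of a).* Let $\mathcal F(b)$ be the maximum of $\kappa$ over the fractions in $[0.01,0.99]$ with denominator at most $b$. Let $v\in[0.01,0.25]$, and take $c$ from Theorem 8.

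The reciprocals of the points of $I_q$ form a closed subinterval of $(1,2)$ of length at least $q^{-c}$. So we can write $1/v=u+1/v_2$, where $u$ is a multiple of $q^{-c}$ and $v_2\in I_q$. The fraction $1/u$ lies in $[0.01,0.5]$ and has denominator at most $100q^c$. The denominator of $v_2$ is at most $bq^c$. Therefore, for an absolute $c'$,

$$
\mathcal F(b)\le8q+\mathcal F(q^{c'})+c'\qquad\text{whenever } b\le H(8q-c').
\tag{11}
$$

We have $\log H(k)\sim\frac12k\log k$. For large $b$, we can thus apply (11) with a prime $q=O(\log b/\log\log b)$. Since $q^{c'}$ is polylogarithmic in $b$, induction gives $\mathcal F(b)=O(\log b/\log\log b)$. Substituting this bound for $\mathcal F(q^{c'})$ in (11) proves a) when $v\ge0.01$.

If $v<0.01$, write $1/v=u+1/v'$ with $u$ an integer and $1/v'\in[2,3)$. The denominator of $v'$ is at most $b$, and $\kappa(1/u)\le u\le1/v$. This completes a).

*Proof of b).* By the prime number theorem, a) applies with $8q\sim2\log b/\log\log b$. This gives the upper bound.

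For the lower bound, let $k=\kappa(v)$, which tends to infinity by (1). Take a $k\times k$ binary game $M$ of value $v$ with a unique, fully supported NE $(x^*,y^*)$. Put $y=y^*/v$, so that $My=\mathbf 1$ and $\mathbf 1^Ty=1/v$. No column of $M$ is zero, so all $y_j\le1$ and $k\ge1/v$.

Let $\ell$ be the number of columns with $y_j\ge1/\log k$. Then $\ell\ge1/v-k/\log k$. Each row of $M$ has at most $\log k$ ones in these columns. In the bordered matrix of (1), they therefore contain at most $2k\log k$ ones. Hadamard's inequality for columns and the arithmetic-geometric mean inequality give

$$
b^2\le(k+1)^{k+1-\ell}\,(2k\log k/\ell)^\ell,
$$

where the last factor is 1 if $\ell=0$. Hence

$$
2\log b\le(k-1/v)\log k+O(k\log\log k).
$$

If $k\le\log b$, dividing by $\log k$ gives $2\log b/\log\log b+1/v\le(1+o(1))k$. If $k>\log b$, the same inequality follows from $k\ge1/v$. ■

### 3.6. Application to sparse bandit algorithms

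The algorithm RBANDIT of (Auger et al., 2014) rounds an approximate NE to a grid whose modulus is doubly exponential in the sparsity. We can now show that this is forced.

Let $C_k$ be the least positive integer such that, in every binary game with a unique NE whose supports have size at most $k$, all equilibrium probabilities are multiples of $1/C_k$. Let $\mathcal V_k$ be the set of values of these games.

**Corollary 10** *Let $k=8q+c$, with $q$ admissible and large and $c$ as in Theorem 8. Up to factors $k^{O(1)}$:*

- *$\log C_k$ equals $H(k)$;*
- *$|\mathcal V_k|$ equals $H(k)^2$;*
- *the least distance between two elements of $\mathcal V_k$ equals $H(k)^{-2}$.*

**Proof** Restricting such a game to its supports preserves the NE and its uniqueness (Auger et al., 2014, Corollary 3). By Section 2.1, all denominators are therefore at most $H(k+1)$. This gives $\log C_k=O(H(k+1))$, $|\mathcal V_k|\le H(k+1)^2+1$, and distances at least $H(k+1)^{-2}$.

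Conversely, put $b_0=H(8q-c)$. There are at least $b_0/(3\log b_0)$ primes $b\in[b_0/2,b_0]$. By Theorem 8, each is the reduced denominator of at least $bq^{-c}-1$ elements of $\mathcal V_k$. This proves the lower bound on $|\mathcal V_k|$, and the pigeonhole principle gives two values as close as claimed. The value of a binary game is a sum of equilibrium probabilities, so each of these primes divides $C_k$. Hence $\log C_k=\Omega(b_0)$. ■

## 4. Conclusion

For the sizes $8q+c$ with $q$ a large odd prime power, Hadamard's bound describes the range of binary determinants up to a polynomial factor. It does the same for the denominators of game values on an interval of inverse polynomial length. For arbitrary fractions, the size of the smallest game is asymptotically determined by the denominator and the distance to $\{0,1\}$.

**Practical relevance**

These results limit one way of exploiting sparsity. A single rounding grid valid for all $k$-sparse binary games must be doubly exponential. Identifying the value from a numerical approximation alone can require precision $k^{-(1+o(1))k}$. They are not lower bounds on the running time of general algorithms, and our constants are large.

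**Extensions**

- Only property (2) of $q$ was used. A normalized skew Hadamard matrix of order $q+1$ supplies such a $\Gamma$. If these matrices exist in every order divisible by 4, as conjectured, then the polynomial-factor results hold for all large sizes.
- Without this conjecture, padding and the prime number theorem show that every integer up to $k^{(1/2-o(1))k}$ is a binary determinant of order $k$, for all $k$. This proves the superexponential growth conjectured in (Vu, 2021).

**Further work**

We do not know whether the polynomial factor in Theorem 6 can be made constant. Our construction uses $\Theta(\log q)$ special cells and loses a constant factor in each. We also do not know whether the term $O(\log q/\log\log q)$ in Theorem 9 can be replaced by $O(1)$.
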